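\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\newcommand{\FvF}{\mathrm{FvF}}
\newcommand{\FvA}{\mathrm{FvA}}
\newcommand{\AvF}{\mathrm{AvF}}
\newcommand{\AvA}{\mathrm{AvA}}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\Z}{\mathsf Z}
\newcommand{\eps}{\varepsilon}

\title{Comparing friendly and antagonistic tie-breaking\\ on a regrowing heap is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-interest cumulative subtraction, two players take turns to pocket pebbles from one heap, and each maximizes their own pocket. Bhagat, Kulkarni, Larsson and Murali asked how the equilibrium utilities depend on whether indifference is resolved in a friendly or an antagonistic way. We study this question when the heap regains a fixed number $t$ of pebbles after each move, with $t$ smaller than every action. For $t=0$, which is their model, the discrepancies between the two conventions are bounded and eventually periodic. We prove that when $t$ is part of the ruleset, backward induction on a single heap, with one finite subtraction set common to both players, can simulate any counter machine, and that the machine can read the tie-breaking rules. Hence it is undecidable whether friendly play is weakly better on every heap, and whether the discrepancies are bounded, eventually periodic, or eventually zero. In a fixed interval around zero, the limits of discrepancy divided by heap size along arithmetic progressions are exactly the limit-computable reals. For one fixed ruleset, comparing the two conventions at a heap given in binary is PSPACE-complete. The rulesets we construct are large, and all their actions lie between $2t$ and $15t$.
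\end{abstract}

\section{Introduction}
Alice and Bob share one heap of pebbles. A finite nonempty set $S\subset\mathbb N=\{1,2,\ldots\}$ is given, together with an integer $t$ such that $0\le t<\min S$. The players alternate. A player who faces a heap of size $h$ chooses $s\in S$ with $s\le h$ and pockets $s$ pebbles, after which the heap regains $t$ pebbles. The heap shrinks at every turn, and play stops once it is smaller than $\min S$. Each player wants their own final pocket to be as large as possible. We call $(S,t)$ a \emph{ruleset}, and $t$ its \emph{regrowth}.

The case $t=0$ is the self-interest cumulative subtraction of Larsson, Meir and Zick \cite{LMZ}. Its utilities in pure subgame perfect equilibrium (PSPE) depend on what a player does when several actions are equally good for them. A \emph{friendly} player then favors the opponent, and an \emph{antagonistic} player does the reverse. The main theorem of Bhagat, Kulkarni, Larsson and Murali \cite{BKLM} says that if $t=0$ and $|S|=2$, then two friendly players each get at least as much as two antagonistic players. They conjecture this for all $S$. They also ask whether the discrepancies are bounded, whether they are eventually periodic, how large they can be, and when they vanish.

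Without regrowth there is little to cooperate about, since the two pockets add up to the initial heap, apart from a bounded leftover. With regrowth, as in a fish stock, restraint prolongs the game and enlarges the total. We show that this one parameter makes the comparison of tie-breaking rules as hard as the halting problem.

\subsection{The outcome function with regrowth}
As in \cite{BKLM}, there are four conventions, $\tau=\{\FvF,\FvA,\AvF,\AvA\}$. The first letter describes the player about to move, who is Alice unless we say otherwise. We write $\bar X$ for $X\in\tau$ with its two letters exchanged.

\begin{defi}[The Outcome Function]\label{def:outcome}
Let $X\in\tau$. If $h<\min S$, put $o_X(h)=(0,0)$. Otherwise consider the pairs
\[
\bigl(s+o^2_{\bar X}(h-s+t),\ o^1_{\bar X}(h-s+t)\bigr),\qquad s\in S,\ s\le h,
\]
and keep those with the largest first coordinate. Among these, $o_X(h)=(o^1_X(h),o^2_X(h))$ is the pair with the largest second coordinate if the mover is friendly, and with the smallest if the mover is antagonistic. The \emph{discrepancies} are $\delta^i(h)=o^i_{\AvA}(h)-o^i_{\FvF}(h)$, for $i=1,2$.
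\end{defi}

We begin with an elementary fact, for contrast. It confirms the boundedness conjecture in \cite[Section~6]{BKLM}, and it is our only claim about $t=0$.

\begin{proposition}[No Regrowth]\label{prop:zero}
If $t=0$, then $|\delta^i(h)|<\min S$ for all $h$, and each $\delta^i$ is eventually periodic, with a period and preperiod computable from $S$.
\end{proposition}
\begin{proof}
Let $z(h)$ be the value of the zero-sum game in which the first player maximizes the difference of the pockets. Then $0\le z(h)\le\max S$ by \cite[Lemma~1]{CLMW}. Put $r=\min S-1$. In any play, the pockets add up to a number in $[h-r,h]$. With optimal zero-sum strategies, the first and second player can therefore guarantee $(h-r+z(h))/2$ and $(h-r-z(h))/2$, respectively. They get at least this much in every PSPE, so their utilities are within $r/2$ of $(h\pm z(h))/2$. This proves the bound. It also shows that the integers $2o^i_X(h)-h$ are bounded. For $h\ge\max S$ they obey a recursion of finite memory that does not depend on $h$, so they are eventually periodic, and the repetition can be detected.
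\end{proof}

One pebble of regrowth is enough to destroy the bound. Table~\ref{tab:23} shows the ruleset $(\{2,3\},1)$. Each outcome depends on the two before it, so induction gives
\[
o_{\FvF}(h)=(h-1,h-2),\qquad o_{\AvA}(h+4)=o_{\AvA}(h)+(3,3)\qquad(h\ge4).
\]
Friendly players collect about $h$ pebbles each, and antagonistic players about $3h/4$.

\begin{table}[ht]
\centering\small
\caption{The outcomes for $S=\{2,3\}$ and $t=1$. The conventions first differ at $h=6$.}\label{tab:23}
\medskip
\begin{tabular}{|c|cccccccccc|}
\hline
$h$&1&2&3&4&5&6&7&8&9&10\\ \hline
$o_{\FvF}$&$(0,0)$&$(2,0)$&$(3,0)$&$(3,2)$&$(4,3)$&$(5,4)$&$(6,5)$&$(7,6)$&$(8,7)$&$(9,8)$\\
$o_{\AvA}$&$(0,0)$&$(2,0)$&$(3,0)$&$(3,2)$&$(4,3)$&$(5,3)$&$(6,4)$&$(6,5)$&$(7,6)$&$(8,6)$\\ \hline
\end{tabular}
\end{table}

\begin{question}\label{q:main}
Which long-run effects can tie-breaking have on a regrowing heap? Can one tell from the ruleset whether friendliness pays?
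\end{question}

\subsection{Outline}
Section~\ref{sec:result} states the main theorem and its consequences for Question~\ref{q:main}. Section~\ref{sec:networks} turns a counter machine into a game on a graph. Section~\ref{sec:heap}, the core of the proof, places that game on a single heap. The consequences are proved in Section~\ref{sec:consequences}. Section~\ref{sec:open} lists open problems, and Section~\ref{sec:related} discusses earlier work.

\section{Counter machines and the main result}\label{sec:result}
A \emph{counter machine} has finitely many states, one of them initial, and counters $c_1,\ldots,c_k$, where $k\ge2$. The counters hold nonnegative integers and start at $0$. In each step the machine reads its state and which counters are zero. As a function of this information, it moves to a new state and adds $-1$, $0$ or $1$ to each counter, never making a counter negative. It runs forever.

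We also let the machine ask about the players. Some states are \emph{query states}. In such a state, the transition may depend in addition on whether Alice is friendly and on whether Bob is friendly. We write $c_i^X(n)$ for the content of counter $i$ after $n$ steps, when the answers are given by $X\in\tau$.

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $D,D'\in\mathbb N$ with the following property. From any counter machine one can compute a ruleset $(S,t)$ with $2t<\min S$ and $\max S<15t$, a heap size $h_0$, and a vector $b\in\mathbb Z^2$, such that for all $X\in\tau$ and $n\ge0$,
\[
o_X(h_0+nDt)=b+nD't\,(1,1)+4t\,\bigl(c_1^X(n),\,c_2^X(n)\bigr).
\]
If the machine never enters a query state, then moreover $\delta^1(h)=0$ and $\delta^2(h)\le0$ for all $h$, and $\delta^2(h)=0$ for all sufficiently large $h$.
\end{theorem}

So, up to a linear term, the two utilities display the first two counters of the machine. We draw three conclusions. In each of them, the rulesets that we construct have all their actions between $2t$ and $15t$.

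\begin{theorem}[Undecidability]\label{thm:undec}
None of the following properties of a ruleset $(S,t)$ is decidable, when both $S$ and $t$ are given as input.
\begin{enumerate}
\item On every heap, both players do at least as well in $\FvF$ as in $\AvA$.
\item The discrepancies are bounded.
\item The discrepancies are eventually periodic.
\item The discrepancies are eventually zero.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:zero}, all four properties are decidable for $t=0$.

A real number is \emph{limit-computable} if it is the limit of a computable sequence of rationals. No rate of convergence is required, so this class contains uncomputable numbers. Put $\kappa=4/D$.

\begin{theorem}[Long-run Discrepancies]\label{thm:rates}
Let $r_1,r_2\in[-\kappa,\kappa]$. There are a ruleset and an infinite arithmetic progression of heap sizes along which $\delta^i(h)/h\to r_i$ for $i=1,2$, if and only if $r_1$ and $r_2$ are limit-computable. There are also a ruleset and an arithmetic progression along which both ratios have lower limit $-\kappa$ and upper limit $\kappa$.
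\end{theorem}

\begin{theorem}[One Hard Ruleset]\label{thm:pspace}
There is a fixed ruleset for which it is PSPACE-complete to decide, given $h$ in binary, whether $\delta^1(h)>0$.
\end{theorem}

The main difficulty is that every action is available on every sufficiently large heap. An action introduced for one purpose can be played anywhere, and nothing forces the players to stay on the heaps that carry the computation. We make it in their interest to stay. A player who leaves can be sent by the opponent to a \emph{guard} position, from which the player to move is at a small disadvantage in every remaining round. The opponent profits from this, so the threat is credible under every convention. The whole pattern must also grow out of the ordinary terminal outcome $(0,0)$, and a specially chosen endgame of seven moves achieves that.

\section{From machines to guarded networks}\label{sec:networks}

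\subsection{Layered games}
A \emph{layered game} has finite layers of vertices $V_0,V_1,\ldots$, where $V_0$ is a single vertex of value $(0,0)$. Every other vertex belongs to Alice or to Bob, and has one or more edges to the layer below. Each edge has a label in $\{-3,-\frac52,\ldots,\frac52,3\}^2$. The \emph{value} of a vertex is the vector that its owner prefers among the sums of an edge's label and the value of its endpoint. Here the first coordinate is Alice's utility, the second is Bob's, and ties are broken according to $X$.

\begin{lemma}[Layered Simulation]\label{lem:layered}
There is an absolute constant $d$ such that from any counter machine one can compute a layered game with the following properties.
\begin{enumerate}
\item All of $V_1$ belongs to Alice, and from $V_1$ upwards the vertices, owners and labeled edges repeat with period $d$.
\item There is a vertex $z_0\in V_1$ whose copy $z_n\in V_{1+nd}$ has value $(c^X_1(n),c^X_2(n))$, for all $n\ge0$ and $X\in\tau$.
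\item If the machine never enters a query state, then no value depends on $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\A(\cdots)$ and $\B(\cdots)$ for Alice's and Bob's choice from a list of vectors. A \emph{bit} is one of the vectors $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. We store a configuration in the following registers: a bit for each state, the vector $(c_i,0)$ for each counter, the output $(c_1,c_2)$, and the constant $\mathbf 0$. We shall express one step of the machine by $\A$, $\B$ and addition of labels, with nesting depth bounded by an absolute constant. Constant vectors are obtained from the last register.

\emph{Logic.} On bits, $\A$ is disjunction, with any number of arguments. Put
\[
\Z(p)=\B\Bigl(\A\bigl(p,(\tfrac12,\tfrac52)\bigr),\,(-\tfrac12,\tfrac32)\Bigr)+(\tfrac12,-\tfrac32).
\]
Then $\Z(\mathbf 0)=\mathbf 1$, while $\Z(\mathbf 1)=\mathbf 0$ and $\Z((c,0))=\mathbf 0$ for $c\ge1$. Thus $\Z$ negates bits and tests counters for zero. By disjunctive normal form, every Boolean function of bits has an expression of bounded depth.

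\emph{Queries.} Let the bit $p$ be $\mathbf 0$ exactly when the machine is in a query state. If $p=\mathbf 1$, then $\B(p,(1,0))=\mathbf 1$. If $p=\mathbf 0$, then Bob is indifferent, and he chooses $(1,0)$ if friendly and $\mathbf 0$ if antagonistic. So $\Z(\B(p,(1,0)))$ equals $\mathbf 1$ exactly when there is a query and Bob is antagonistic. Exchanging the players and the coordinates gives the same information about Alice. The next state and all counter increments are now determined by available bits.

\emph{Counters.} Suppose that available bits determine an increment in $\{-1,0,1\}$ that keeps $c$ nonnegative. Let the bit $p_j$ be $\mathbf 0$ exactly when this increment is $j$. Then
\[
\B\bigl((c,0)+(j,0),\ p_j+(-3,-\tfrac12)\bigr)
\]
equals $(c+j,0)$ for the correct $j$, and $(-2,\frac12)$ for the other two. Applying $\A$ to the three results gives the updated counter.

\emph{Output.} For $i,j\in\{-1,0,1\}$, let $\eta_{ij}=0$ if $(i,j)$ is the increment of $(c_1,c_2)$, and $\eta_{ij}=1$ otherwise. The previous paragraph supplies the vector $(c_1+\eta_{ij},0)$. The vector
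\[
\A\bigl((c_1,c_2)+(i,j),\ (c_1+\eta_{ij},0)+(i-\tfrac12,-1)\bigr)
\]
is the updated output for the correct pair $(i,j)$, and has second coordinate $-1$ for the other eight. Applying $\B$ to the nine results selects the updated output.

Make a vertex for each operation. Pad with vertices that copy a value, so that one step takes exactly $d$ layers and its top layer consists of the registers, all owned by Alice. Join the registers in $V_1$ to $V_0$ by edges labeled with their initial contents. This gives (1) and (2). Outside a query state, no choice above has two different vectors that are both best for the chooser, which gives (3).
\end{proof}

\subsection{Networks}
For the rest of the paper, fix
\[
G=10^{-2},\qquad \mu=10^{-7},\qquad \eps=10^{-9}.
\]
A \emph{network} has a \emph{root} on level $7$ and finitely many vertices on each level $q\ge8$. Every vertex $v$ other than the root has a rational \emph{offset} $\rho(v)$ and at least one outgoing edge. An edge is either \emph{ordinary}, going down one level, or a \emph{leap}, going down three levels to a vertex other than the root.

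Two players alternately move a token along edges until it reaches the root. The player who moves from $v$ receives $\rho(v)$ from the opponent. A leap pays, in addition, $2\mu$ to the mover and $-2-2\mu$ to the opponent. Let $\alpha(v)$ and $\beta(v)$ be the PSPE utilities of the player to move at $v$ and of the other player. They depend on the convention, and always satisfy $\alpha(v)+\beta(v)\le0$.

\begin{defi}[Guarded Network]
A network is \emph{guarded} if the following conditions hold.
\begin{itemize}
\item[(N1)] For some $q_0\ge9$ and $N\ge20$, there is an isomorphism from the part on levels $\ge q_0$ onto the part on levels $\ge q_0+N$, which preserves offsets and raises levels by $N$. Two vertices have the same \emph{type} if an iterate of this map takes one to the other. A vertex on a level from $8$ to $q_0-1$ is alone in its type, and the root has no type.
\item[(N2)] All offsets satisfy $|\rho|\le2\eps$. If two lists of at most three non-root vertices have the same sum of offsets, then they contain the same types with the same multiplicities.
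\item[(N3)] Under every convention, each vertex on level $q\ge8$ has $|\alpha|,|\beta|\le\eps q$. Three vertices on each such level, its \emph{guards}, have values that do not depend on the convention and satisfy
\[
\alpha=-\beta,\qquad \eps(q-8)\le\beta\le\eps(q-6).
\]
All other vertices on the level have $\beta\le\eps q/2$.
\end{itemize}
\end{defi}

\begin{lemma}[Network Simulation]\label{lem:network}
Let $R=10^3/\eps$ and $N=dR$. From any counter machine one can compute a guarded network with period $N$, containing vertices $z_0,z_1,\ldots$ of one type, with $z_n$ on level $7+R+nN$, such that under the convention $X$,
\[
\bigl(\alpha(z_n),\beta(z_n)\bigr)=4\bigl(c^X_1(n),c^X_2(n)\bigr)-12(1+nd)\,(1,1).
\]
If the machine never enters a query state, then no value in the network depends on $X$.
\end{lemma}
\begin{proof}
Take the game of Lemma~\ref{lem:layered}. Every network edge changes the parity of the level, so we may call the player who moves on odd levels Alice. Identify $V_0$ with the root. For $n\ge1$, put Alice's vertices of $V_n$ on level $7+nR$, and Bob's on level $8+nR$. For now, give these vertices offset $0$.

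Replace an edge with label $(w_1,w_2)$ by a path through new vertices. The path starts with an ordinary edge, continues with $k=12-2(w_1+w_2)$ leaps, and is ordinary after that. Here $k$ is an integer between $0$ and $24$. The two players' payoffs along the path add up to $-2k$. They are therefore equal to
\begin{equation}\label{eq:path}
(4w_1-12,\ 4w_2-12)
\end{equation}
as soon as Alice's payoff is correct. This is one linear equation. It prescribes the alternating sum of the offsets along the path, the last vertex excluded, to be a rational number of absolute value less than $80$. Spread this amount evenly, with alternating signs, over the new vertices, of which there are at least $R-50$. Their offsets are then smaller than $\eps/10$ in absolute value.

Add six infinite ordinary paths ending at the root, otherwise disjoint from each other and from the rest. On three of them, give the vertex on level $q$ the offset $(-1)^q\eps$, and on the other three, $-(-1)^q\eps$. The guards are the vertices of these paths with negative offset. A guard on level $q$ has $\beta=-\alpha=\eps(q-7)$, and the other three vertices on that level have the opposite values. Condition (N1) holds with $q_0=7+R$.

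We now perturb the offsets, using one variable per type, so as to obtain (N2). We keep the equations that give \eqref{eq:path}. On each of the six infinite paths, we keep the alternating sum over one period. These are finitely many equations, and each contains more than six variables that occur in no other. Hence a nonzero linear form in at most six variables is not a linear combination of their linear parts, and so it is not constant on their solution space. Condition (N2) asks that finitely many such forms do not vanish. It therefore holds at rational solutions arbitrarily close to the present one, and a search finds one. Choose it so close that the offsets outside the six paths stay below $\eps/8$ in absolute value, and so that no offset or value on the six paths changes by more than $\eps$. The last requirement can be met because the sums over full periods do not change.

It remains to check (N3) outside the six paths. In a play from level $q$, the offsets contribute at most $\eps q/8$ to either payoff in absolute value. The leaps that come from edges out of $V_n$ lie above level $nR/2$. The play thus contains at most $24\cdot2q/R$ leaps, which contribute at most $144q/R<\eps q/4$. So $|\alpha|,|\beta|\le\eps q/2$.

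By \eqref{eq:path} and induction on $n$, a vertex of $V_n$ with value $p$ in the layered game gives Alice and Bob the utilities $4p-12n(1,1)$ in the network. Indeed, this map preserves both players' preferences and their tie-breaking. All other vertices offer no choice. The remaining claims follow from Lemma~\ref{lem:layered}.
\end{proof}

\section{Networks on one heap and a proof of the main result}\label{sec:heap}
Fix a guarded network. Choose $t\in\mathbb N$ so that $\mu$ and all offsets are multiples of $2/t$, and so that $1/t\le\eps$.

We measure everything in units of $t$. A heap of size $h\ge t$ is represented by $x=h/t-1$, which we also call a heap, and an action $s$ by the \emph{step} $e=s/t-1$. A move takes $x$ to $x-e$, and it is legal exactly when $e\le x$. All heaps and steps are multiples of $1/t$. Put
\[
u(x)=o^1(h)/t-x-1,\qquad y(x)=o^2(h)/t-x.
\]
At a terminal heap, $u(x)=-x-1$ and $y(x)=-x$. At any other heap, Definition~\ref{def:outcome} becomes
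\begin{equation}\label{eq:rec}
u(x)=\max_{e\le x}\,y(x-e),\qquad y(x)=u(x-e^*)+1-e^*,
\end{equation}
where $e^*$ is the maximizing step selected by the tie-breaking rule. The left sides refer to $X$ and the right sides to $\bar X$. We suppress the convention, since all estimates below hold for all four conventions at once. A move is \emph{optimal} if it attains the maximum in \eqref{eq:rec}.

\subsection{The ruleset}
Put
\[
m=1+\mu,\qquad \ell=1+2\mu,\qquad f=1+20\mu,\qquad g=1+G.
\]
Let $\pi_0=0$, and let the successive differences $\pi_q-\pi_{q-1}$ be
\[
m,\ g,\ g,\ m,\ f,\ f,\ m,\ \ell,\ \ell,\ \ell,\ \ldots
\]
Let $y_0=0$, $y_1=-m$, and
\begin{equation}\label{eq:yq}
y_q=y_{q-2}+1-(\pi_q-\pi_{q-1})\qquad(q\ge2).
\end{equation}
These numbers are listed in Table~\ref{tab:pi}.

\begin{table}[ht]
\centering
\caption{The reference heaps and reference values.}\label{tab:pi}
\medskip
\begin{tabular}{|c|l|l|}
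\hline
$q$&$\pi_q$&$y_q$\\ \hline
1&$1+\mu$&$-1-\mu$\\
2&$2+G+\mu$&$-G$\\
3&$3+2G+\mu$&$-1-G-\mu$\\
4&$4+2G+2\mu$&$-G-\mu$\\
5&$5+2G+22\mu$&$-1-G-21\mu$\\
6&$6+2G+42\mu$&$-G-21\mu$\\
odd $q\ge7$&$q\ell+2G+29\mu$&$-1-G-(q+15)\mu$\\
even $q\ge8$&$q\ell+2G+29\mu$&$-G-(q+15)\mu$\\ \hline
\end{tabular}
\end{table}

Identify the root with the heap $\pi_7$, and a vertex $v$ on level $q\ge8$ with the heap $\pi_q+\rho(v)$. By (N2), different vertices give different heaps. These heaps, together with $\pi_2,\ldots,\pi_6$, are called \emph{marked}. For $2\le q\le7$, the heap $\pi_q$ has level $q$, no type, and $\alpha=\beta=\rho=0$. A heap below $\pi_2$ is \emph{small}. A heap that is neither small nor marked is \emph{plain}. A \emph{hole} is a positive difference of two marked heaps.

Define six \emph{windows},
\[
W_1=(2+G+\mu,\ 3+G],\qquad W_k=(2k+2G+100\mu,\ 2k+1+G+20\mu]\quad(2\le k\le6).
\]
The ruleset has two kinds of steps.
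\begin{itemize}
\item The \emph{short} steps are $m$, $f$, $g$, and the lengths of the ordinary edges. The latter lie within $4\eps$ of $\ell$.
\item The \emph{long} steps are the multiples of $1/t$ in the windows that are not holes, and the lengths of the leaps. The latter lie within $4\eps$ of $3\ell$, and hence in $W_1$.
\end{itemize}
Let $S=\{t(e+1): e\text{ is a step}\}$. By (N1) this set is computable from the network, and $2t<\min S$, $\max S<15t$. Holes and endpoints of windows are even multiples of $1/t$. Consequently,
\begin{equation}\label{eq:dense}
\text{if a heap $x$ lies in a window, then $x$ or $x-1/t$ is a long step.}
\end{equation}

\begin{lemma}[Moves and Holes]\label{lem:holes}
\leavevmode
\begin{itemize}
\item[(a)] The only moves between marked heaps are the edges of the network and the moves from $\pi_q$ to $\pi_{q-1}$, for $3\le q\le7$.
\item[(b)] Suppose that $x$ is plain, that $\gamma_1,\gamma_2,\gamma_3$ are the guards of some level, and that each $x-\gamma_i$ lies in a window. Then there is a move from $x$ to one of these guards.
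\end{itemize}
\end{lemma}
\begin{proof}
All $\pi_q$ are multiples of $\mu$, and $12\eps<\mu$. Hence, if two sums of at most three marked heaps differ by a multiple of $\mu$, their offsets have the same sum. By (N2), the two sums then contain the same types.

(a) Let $a-a'$ be a step, with $a$ and $a'$ marked. Since it is a hole, it is one of $m,f,g$ or the length of an edge. In the first case, $a$ and $a'$ have the same type or no type. Distinct heaps of one type are at least $N\ell$ apart, so $a$ and $a'$ are consecutive members of $\pi_2,\ldots,\pi_7$.

In the second case, $a+v'=a'+v$ for an edge from $v$ to $v'$. As $v'$ does not have the type of $v$, the heap $a$ has the type of $v$. If $v'$ is the root, then $v$ is alone in its type, so $a=v$ and $a'=v'$. Otherwise $a'$ has the type of $v'$, and $(a,a')$ is either $(v,v')$ or a translate of it within the periodic part. In each case it is an edge.

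(b) Otherwise $x-\gamma_i=a_i-a_i'$ for $i=1,2,3$, with marked heaps $a_i>a_i'$. Suppose that $a_i'$ has the type of $\gamma_i$. Then $\gamma_i=a_i'+jN\ell$ and $x=a_i+jN\ell$ for an integer $j$. If $j=0$, then $x$ is marked. If $j\ne0$, then $a'_i$ and $\gamma_i$ lie in the periodic part, and since $a_i>a'_i$, condition (N1) again shows that $x$ is marked. So $a_i'$ does not have the type of $\gamma_i$.

For $i=1,2$ we have $\gamma_i+a_i+a_3'=\gamma_3+a_3+a_i'$. The type of $\gamma_i$ occurs on the right side, and it is not that of $\gamma_3$ or of $a'_i$. Thus $\gamma_1$ and $\gamma_2$ both have the type of $a_3$. This is impossible for two vertices on one level.
\end{proof}

\subsection{The outcomes}
Define a lower and an upper line by
\[
L(x)=-1-G-(\mu+\eps)\,x/\ell,\qquad U(x)=-1-G-(\mu-\eps)\,x/\ell.
\]
Both decrease, and each changes by at most $15\mu$ in one move.

\begin{lemma}[Self-enforcement]\label{lem:enforce}
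The following hold under every convention.
\begin{itemize}
\item[(i)] If $x$ is small, then $y(x)=-x$ and $u(x)\le0$, and the outcome does not depend on the convention.
\item[(ii)] If $a$ is marked and has level $q$, then
\begin{equation}\label{eq:marked}
u(a)=y_{q-1}+\alpha(a)-\rho(a),\qquad y(a)=y_q+\beta(a).
\end{equation}
\item[(iii)] If $x$ is plain, then every optimal move leads to a small or marked heap, and
\[
u(x)\ge U(x)-110\mu,\qquad y(x)\le L(x)-G/2.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the heap, for all conventions at once. First note that, by Table~\ref{tab:pi}, (N3) and $\alpha+\beta\le0$, the values prescribed in \eqref{eq:marked} satisfy
\begin{align}
u(a)&\ge L(a)-20\mu &&\text{if } q\ge3,\label{eq:E1}\\
u(a)+y(a)&\le L(a)+U(a)+1+10\mu &&\text{if } q\ge3,\label{eq:E2}\\
y(a)&\ge U(a)-20\mu &&\text{if $a$ is a guard.}\label{eq:E3}
\end{align}

\medskip\noindent\emph{Case 1: $x\le\pi_2$.} Claim (i) is clear for terminal heaps, that is, for $x<m$. Otherwise all options are small, so by induction the unique optimal step is the largest available one. If $x<\pi_2=m+g$, this step leaves a terminal heap, and \eqref{eq:rec} gives (i). In particular $u(m)=0$. If $x=\pi_2$, the step is $g$ and it leaves $m$. Then $u(\pi_2)=y_1$ and $y(\pi_2)=1-g=y_2$, as required.

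\medskip\noindent\emph{Case 2: $a$ is marked and has level $q\ge3$.} Suppose for a moment that the mover is restricted to marked options, which are listed in Lemma~\ref{lem:holes}(a). For $q\le7$ there is only one, and \eqref{eq:rec} and \eqref{eq:yq} give \eqref{eq:marked}. For $q\ge8$, an ordinary edge to $a'$ has length $\ell+\rho(a)-\rho(a')$ and produces
\[
u=y_{q-1}+\beta(a'),\qquad y=y_q+\alpha(a')-\rho(a).
\]
A leap to $a'$ has length $3\ell+\rho(a)-\rho(a')$ and produces
\[
u=y_{q-1}+\beta(a')+2\mu,\qquad y=y_q+\alpha(a')-\rho(a)-2-2\mu.
\]
In both cases, $(u,y)$ is the pair of network utilities of that edge plus $(y_{q-1}-\rho(a),\,y_q)$. So the restricted choice is the choice in the network, ties included, and it gives \eqref{eq:marked}. Let $u^*$ be the resulting value of $u$. We must show that every unmarked option has $y<u^*$.

A plain option has $y\le L(a)+15\mu-G/2$, which is less than $u^*$ by \eqref{eq:E1}.

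If $q\ge15$, then $a-\max W_6>\pi_2$, so there is no small option. Otherwise $q\in\{2k+1,2k+2\}$ with $1\le k\le6$. Any window after $W_k$ lies above $a$, so every available step is at most $\max W_k$. A small option therefore has $y\le\max W_k-a$, and it suffices to show that $a+u^*>\max W_k$. By Table~\ref{tab:pi},
\[
a+u^*=\pi_q+y_{q-1}+\alpha(a)=
\begin{cases}
3+G+\mu&\text{if }k=1,\\
5+G+21\mu&\text{if }k=2,\\
2k+1+G+(q+15)\mu+\alpha(a)&\text{if }3\le k\le 6.
\end{cases}
\]
Since $|\alpha(a)|\le14\eps$, the inequality holds in all three cases.

\medskip\noindent\emph{Case 3: $x$ is plain.} We proceed in three steps.

\smallskip\noindent\emph{Step 1: the mover has a good option.} Suppose that $x\le14$. By \eqref{eq:dense} and the positions of the windows, some long step leaves at most $1+G+101\mu$. Then (i) gives $u(x)\ge U(x)-110\mu$.

Suppose that $x>14$. Choose $q$ with $2+G+2\mu\le x-\pi_q<3+G+4\mu$. This interval has length $\ell$, so such a $q$ exists, and $q\ge11$. If $x-\pi_q\le3+G-\mu$, then the distances from $x$ to the guards of level $q$ lie in $W_1$. Otherwise $5+G+3\mu<x-\pi_{q-2}<5+G+8\mu$, and the distances to the guards of level $q-2$ lie in $W_2$. By Lemma~\ref{lem:holes}(b) there is a move to a guard, and \eqref{eq:E3} gives $u(x)\ge U(x)-20\mu$.

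This proves the bound on $u(x)$. A plain option has $y\le L(x)+15\mu-G/2<U(x)-110\mu$, so it is not optimal.

\smallskip\noindent\emph{Step 2: short steps to marked heaps.} Let $x=a+e$, where $a$ is marked of level $q$ and $e$ is short. We claim that the move to $a$ can be optimal only if
\begin{equation}\label{eq:exception}
e=g\quad\text{and}\quad q\in\{4,6,8,10\}.
\end{equation}
In every other case we exhibit an option whose $y$-value exceeds $y(a)$. As $x$ is plain, we have $e\ne\pi_{q+1}-\pi_q$ when $q\le6$.

\begin{itemize}
\item Let $q=2$. Then $e\le f$, and the largest step in $W_1$ leaves at most $22\mu<-y_2$.

\item Let $q=3$. Then $e>m$, so $x-\pi_2=g+e$ lies in $W_1$. It is not a hole, because holes below $5/2$ are at most $g+m$. So $\pi_2$ is an option, and $y_2>y_3$.

\item Let $q\in\{4,5\}$ and $e\ne g$. Then $e\le\ell+4\eps$. The largest step in $W_2$ leaves at most $G-15\mu<-y_4$ if $q=4$, and at most $1+G+5\mu<-y_5$ if $q=5$.

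\item Let $q\in\{5,7,9,11\}$ and $e=g$. Then $x\in W_{(q+1)/2}$, so some step leaves at most $1/t$, whereas $y(a)<-1$.

\item Let $q\ge10$ and $e\ne g$. The distances from $x$ to the guards of level $q-2$ are within $4\eps$ of $2\ell+e$, so they lie in $W_1$. By Lemma~\ref{lem:holes}(b), one of these guards $\gamma$ is an option. By (N3),
\[
y(\gamma)\ge y_q+2\mu+\eps(q-10)>y_q+\eps q\ge y(a).
\]

\item Let $q\ge12$ and $e=g$. The distances to the guards of level $q-4$ are within $4\eps$ of $5+G+8\mu$, so they lie in $W_2$. One of these guards $\gamma$ is an option, and $y(\gamma)\ge y_q+4\mu+\eps(q-12)>y(a)$.

\item Let $6\le q\le9$ and $e\ne g$. The following table gives a target $\pi_j$, and the distance $x-\pi_j$ up to an error of $6\eps$.
\[
\begin{array}{c|lll}
q& e=m& e\text{ an edge length}& e=f\\ \hline
6&\text{($x$ is marked)}&\pi_4:\ 3+42\mu&\pi_4:\ 3+60\mu\\
7&\pi_3:\ 5+43\mu&\pi_3:\ 5+44\mu&\pi_3:\ 5+62\mu\\
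8&\pi_6:\ 3+4\mu&\pi_6:\ 3+5\mu&\pi_4:\ 5+63\mu\\
9&\pi_5:\ 5+26\mu&\pi_5:\ 5+27\mu&\pi_7:\ 3+24\mu
\end{array}
\]
Each distance lies in a window, and each target has $y_j\ge y_q+2\mu>y(a)$. It remains to see that the distances are not holes. A hole near $3$ or $5$ comes from marked heaps that are three or five levels apart. If the lower heap has level $i$, then up to an error of $4\eps$ the hole is as follows.
\[
\begin{array}{c|cccccc}
i&2&3&4&5&6&\ge7\\ \hline
\text{hole}-3&G+21\mu&41\mu&41\mu&23\mu&5\mu&6\mu\\
\text{hole}-5&G+42\mu&44\mu&45\mu&27\mu&9\mu&10\mu
\end{array}
\]
Since $10\eps<\mu$, the only possible coincidences are at $5+44\mu$, $3+5\mu$ and $5+27\mu$. In each of them $i=j$. But $\pi_j$ is the only marked heap on its level, so a coincidence would make $x$ marked.
\end{itemize}
These cases cover everything except \eqref{eq:exception}, which proves the claim.

\smallskip\noindent\emph{Step 3: the opponent does badly.} Let the chosen move use the step $e$ and lead to $x'$, so that $y(x)=u(x')+1-e$. By Step~1, $x'$ is small or marked.

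Suppose that $x'$ is small. Then $x<16$, so $L(x)-G/2>-1.02$. If $x\le7/2$, then the largest available step leaves less than $1/2$. Hence $x'$ is terminal, and $y(x)=-x<-2$. If $x>7/2$, then Step~1 gives $x'=-u(x)<1.02$. Hence $e>2.4$, and $y(x)\le1-e<-1.4$.

Suppose that $x'$ is marked and $e$ is short. Then \eqref{eq:exception} holds, so $u(x')<-1-G$ and $x<12$. Thus $y(x)<-1-2G<L(x)-G/2$.

Finally, suppose that $x'$ is marked and $e$ is long, so that $e>2+G$. If $x'=\pi_2$, then $x<16$ and $y(x)=y_1+1-e<-2$. Otherwise we use $y(x')=u(x)$, \eqref{eq:E2} and Step~1 to get
\[
u(x')\le L(x')+U(x')+1+10\mu-\bigl(U(x)-110\mu\bigr)\le L(x)+1+150\mu.
\]
Therefore $y(x)\le L(x)-G+150\mu\le L(x)-G/2$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the construction of this section to the network of Lemma~\ref{lem:network}. By \eqref{eq:marked}, the outcome at a marked heap $a$ of level $q$ is
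\begin{equation}\label{eq:utilities}
t\,\bigl(\pi_q+y_{q-1}+1+\alpha(a),\ \ \pi_q+y_q+\rho(a)+\beta(a)\bigr).
\end{equation}
From $z_n$ to $z_{n+1}$, the offset is unchanged, $\pi_q$ grows by $N\ell$, and both $y_{q-1}$ and $y_q$ fall by $N\mu$. So Lemma~\ref{lem:network} gives the stated formula, with
\[
h_0=t(z_0+1),\qquad D=N\ell,\qquad D'=N(1+\mu)-12d.
\]
The numbers $D$ and $D'$ are positive integers that do not depend on the machine.

Now suppose that the machine never enters a query state. Then the outcomes at small and marked heaps do not depend on the convention, and heap sizes below $t$ are terminal. At a plain heap $x$, all optimal moves lead to small or marked heaps. So the set of optimal moves, and the pair of utilities that each of them produces, are the same under all conventions. A friendly mover picks the pair that is best for the opponent. Hence $\delta^1=0$ and $\delta^2\le0$ on every heap.

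Let the plain heap $x$ be large. A marked option of level $q$ that is not a guard has $y\le-(\mu-\eps/2)q$ by (N3), where $q=x/\ell+O(1)$. This is less than $U(x)-110\mu$, so all optimal moves lead to guards. For guards on different levels $q,q'$ with $|q-q'|\le14$, we have $|y_q-y_{q'}|\ge\mu|q-q'|$, while their values of $\beta$ differ by at most $\eps(|q-q'|+2)$. Their $y$-values are therefore different. So all optimal moves lead to guards on one level with one value of $\beta$, and hence of $\alpha$. By \eqref{eq:utilities} they all give the opponent the same utility, and $\delta^2=0$ at this heap.
\end{proof}

\section{Consequences for the discrepancies}\label{sec:consequences}
By Theorem~\ref{thm:main}, the ruleset of a machine satisfies
\begin{equation}\label{eq:delta}
\delta^i(h_0+nDt)=4t\,\bigl(c_i^{\AvA}(n)-c_i^{\FvF}(n)\bigr)\qquad(i=1,2).
\end{equation}
It remains to choose the machines. We use two classical facts. Counter machines effectively simulate Turing machines \cite{Minsky}. Moreover, a set of integers $j$ that is decidable in space $O(\log j)$ is decidable by a counter machine, given $j$ in a counter, in time polynomial in $j$; here the tape is stored in counters of polynomial size \cite{FMR}. Note also that machines can be run in parallel, by taking the product of their state sets and disjoint sets of counters.

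\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Given a Turing machine $T$, build a counter machine that simulates $T$ on the empty input, without queries and without using $c_1$ or $c_2$. If $T$ halts, the counter machine makes one query. If both players are antagonistic, it then increases $c_1$ and $c_2$ in every later step. Otherwise it idles.

If $T$ does not halt, the ruleset has all four properties, by the last part of Theorem~\ref{thm:main}. If $T$ halts, then by \eqref{eq:delta} both discrepancies tend to $+\infty$ along an arithmetic progression, so the ruleset has none of them. An algorithm for any one of the properties would thus solve the halting problem.
\end{proof}

In particular, no computable function of $\max S$ bounds the first heap on which some player prefers $\AvA$ to $\FvF$, among the rulesets that have such a heap.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The ratios $\delta^i(h)/h$ along a progression form a computable sequence of rationals, so their limits are limit-computable.

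For the converse, let $r\in[0,1]$ be limit-computable. We first build a machine without queries that has a counter with $c(n)/n\to r$. There are computable integers $0\le p_j\le j$ with $p_j/j\to r$. In stage $j$, the machine holds $p_j$ and $j-p_j$ in two counters. A \emph{block} moves first one and then the other into spare counters, one unit per step, and increases $c$ during the first transfer. The counters and their spares then exchange roles. A block takes $j+O(1)$ steps and adds $p_j$ to $c$. The machine repeats the block at least $j$ times, and until a parallel process has computed $p_{j+1}$. It then loads the next pair in $O(j)$ steps.

The first $n'$ steps of stage $j$ add $n'p_j/j+O(n'/j+j)$ to $c$. If step $n$ lies in stage $J$, then $n\ge\sum_{j<J}j^2$, so the errors add up to $o(n)$. Since $p_j/j\to r$, it follows that $c(n)/n\to r$.

Now let the machine begin with a query, and then run two such processes in parallel, for the numbers $|r_1|/\kappa$ and $|r_2|/\kappa$. If $r_i\ge0$, process $i$ increases $c_i$ only under $\AvA$. If $r_i<0$, it does so only under $\FvF$. By \eqref{eq:delta}, $\delta^i(h)/h\to r_i$ along the progression.

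For the last claim, let the machine make a query and then work in phases whose lengths do not depend on the answer. By keeping the elapsed time in a counter, it can make phase $j$ last at least $j$ times as long as all earlier phases together. In odd phases it increases $c_1$ and $c_2$ at every step under $\AvA$ only, and in even phases under $\FvF$ only. The ratios tend to $\kappa$ at the ends of the odd phases, and to $-\kappa$ at the ends of the even phases. They have no limit points outside $[-\kappa,\kappa]$, since $0\le c_i(n)\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
For a fixed ruleset the utilities are $O(h)$, and backward induction needs only the last $\max S$ outcomes. So the problem is solvable in space $O(\log h)$, which is linear in the input length.

By padding, there is a PSPACE-complete set $Q$ of positive integers, written in binary, that is decidable in linear space. We build a machine that makes a query and then works in stages $j=1,2,\ldots$. In stage $j$, one process decides whether $j\in Q$. It sets $c_1=1$ if $j\in Q$ and both players are antagonistic, sets $c_1=0$ otherwise, and clears its work counters. For a suitable constant $k$, this takes at most $(j+k)^k$ steps. A parallel clock determines the length of the stage, by running $k$ nested loops of length $j+k$. That length is a fixed polynomial in $j$, and it is at least $(j+k)^k$.

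The time $n_j$ at which stage $j$ ends is then also a fixed polynomial in $j$. By \eqref{eq:delta}, $j\in Q$ if and only if $\delta^1(h_0+n_jDt)>0$. This is a polynomial-time reduction.
\end{proof}

\section{Open problems}\label{sec:open}
In our rulesets, $t$ is a large integer and the smallest action is just above $2t$. The endgame in Section~\ref{sec:heap} uses both facts, so the proof does not cover slow regrowth.

\begin{problem}
Does Theorem~\ref{thm:undec} hold for $t=1$? Does it hold when $t/\min S$ is required to be below an arbitrarily small constant?
\end{problem}

The windows also make $S$ very large. At the other extreme, the ruleset in Table~\ref{tab:23} has two actions, and friendliness is never worse there.

\begin{problem}
Does the two-action theorem of \cite{BKLM} extend to all $0\le t<\min S$? Is there a fixed number of actions for which the comparison of $\FvF$ and $\AvA$ is undecidable?
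\end{problem}

We have made no attempt to enlarge the constant $\kappa$, which is tiny.

\begin{problem}
How large can $\limsup_{h\to\infty}o^1_{\AvA}(h)/o^1_{\FvF}(h)$ be?
\end{problem}

\section{Discussion and related work}\label{sec:related}
The four conventions, the discrepancies, and the questions about dominance, boundedness, periodicity and vanishing are taken from \cite{BKLM}, which builds on the framework of \cite{LMZ}. Tran{\ae}s \cite{Tranaes} studied the use of indifference for threats and promises in general games of perfect information. Competition for a renewable stock is a classical subject in economics; see Levhari and Mirman \cite{LM}.

A ruleset with regrowth can be viewed as a subtraction game in which reducing the heap by $s-t$ scores $s$ points. Stewart \cite{Stewart} introduced subtraction games with arbitrary scores in the zero-sum setting, and observed that their values are eventually periodic. When the score equals the amount removed, Cohensius, Larsson, Meir and Wahlstedt \cite{CLMW} identify the period as $2\max S$. Thus the zero-sum version of our game is periodic, and by Proposition~\ref{prop:zero} so are the discrepancies without regrowth. It is the combination of self-interest and regrowth that escapes the pigeonhole principle. The utilities at nearby heaps can drift arbitrarily far apart, and our construction stores the counters in these differences.

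The closest earlier universality results for subtraction games use several heaps. Larsson and W\"astlund \cite{LW} emulate cellular automata, and prove that equality of the sets of P-positions is undecidable. Their device of adding many moves to make unintended positions harmless is a precursor of our windows. Gurvich and Vyalyi \cite{GV} obtain computationally hard games in a fixed dimension. On one heap, Mikl\'os and Post \cite{MP} find superpolynomial periods, and Parfenov and Vyalyi \cite{PV} prove hardness for general finitely valued recurrences whose offsets are part of the input. Both of these works prescribe the initial values, and each individual sequence in them is eventually periodic. In Theorem~\ref{thm:main} no initial values are prescribed, and in Theorem~\ref{thm:pspace} the ruleset is fixed.

Outside combinatorial game theory, Zinkevich, Greenwald and Littman \cite{ZGL} showed that value iteration can cycle in general-sum Markov games. Ummels and Wojtczak \cite{UW} used counter machines to prove undecidability for randomized Nash equilibria in multiplayer games of infinite duration. Our games have two players, finite duration and pure strategies, and the computation is carried out by backward induction itself. Condition (N2) is a form of the familiar $B_3$ (Sidon) property. The idea of characterizing the possible growth rates of a finitely described system by computability, as in Theorem~\ref{thm:rates}, follows Hochman and Meyerovitch \cite{HM}, who did this for the entropies of multidimensional shifts of finite type.

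\end{document}
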